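# Conformal Policy Learning with Safety Guarantees for Every Subgroup

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal policy learning bounds the probability that a treatment rule harms a new individual, in finite samples and without an outcome model. This probability is a population average. We ask what can be achieved when the same bound must hold within every member of an arbitrary countable class of overlapping subgroups, possibly exempting groups of probability below $\delta$.

For binary outcomes and balanced randomized experiments on i.i.d. units, we determine the best welfare available to any distribution-free procedure, for every class and every population. It is the value of a linear program that adds two kinds of constraints to the oracle problem. The policy must protect certain latent groups whose membership depends on the potential outcomes. When $\delta=0$, it must also treat with probability at most the harm budget $\alpha$ anyone whom the class can single out. One procedure is exactly safe at every sample size and attains this value asymptotically under every distribution.

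For $\delta=0$ and $\alpha<1/2$, we also characterize the worst-case welfare cost of the guarantee. It is governed by the largest number $s$ of points that the class can isolate from one another, which can be infinite when the VC dimension is two. The cost vanishes with the sample size $n$ if and only if $s$ is finite. Given enough unlabeled covariates and $n\ge s$, it is of order $\sqrt{s/n}$ up to logarithmic factors.

## 1 Introduction

A treatment rule that raises average outcomes can leave many people worse off. Jin and Egami (2026) introduced conformal policy learning (CPL) to limit this risk. From a randomized experiment, CPL learns a rule under which a new individual is both treated and harmed with probability at most $\alpha$, whatever the distribution of the outcomes.

The aim is to protect individuals, but the guarantee averages over them. At $\alpha=0.05$, it allows a rule to harm every member of a minority that makes up five percent of the population. Jin and Egami observe that a given subgroup can be protected by calibrating within it. In practice the groups of concern overlap, and there may be infinitely many. We therefore study the requirement

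$$
\mathbb P\big(\text{the new unit is treated and } Y(1)<Y(0)\ \big|\ X\in G\big)\le\alpha
\quad\text{for every } G\in\mathcal G, \tag{1}
$$

and ask how much welfare is compatible with it. Three classes $\mathcal G$ illustrate the question.

**Example 1 (Baseline cutoffs).** An AI intervention should be safe for the users above, or below, any cutoff on age, prior belief, or another of $d$ features.

**Example 2 (Risk scores).** An auditor may select a group by thresholding any linear score of $d\ge2$ features. The groups are half-spaces.

**Example 3 (Similar patients).** A patient wants the guarantee to hold among people whose measurements lie in ranges around their own. The groups are intervals or boxes.

All three classes have finite VC dimension, yet the answers differ. In Example 1, the cost of (1) vanishes uniformly over populations. In Example 2 it does not, but it vanishes under each population whose covariates have a density. In Example 3 with continuous covariates, no procedure can treat anyone with probability above $\alpha$, however large the experiment.

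### 1.1 Overview of contributions

We work with binary outcomes, i.i.d. units, balanced randomization and a countable class $\mathcal G$.

We first give a procedure that modifies any proposed policy so that (1) holds exactly in finite samples (Theorem 1). It adds the test unit to the calibration sample as a harmed unit and solves one convex program for all groups together.

Our main result, Theorem 2, identifies the limit of distribution-free subgroup safety. We define a set of policies by linear constraints. Averaged over its training data, every safe learner produces a policy in this set, at every sample size. Conversely, a single sequence of safe learners attains the best welfare in the set under every population. There is no condition on the complexity of $\mathcal G$ and no consistency assumption on an outcome model. The theorem also covers the version of (1) that exempts small groups.

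We then turn to finite samples, with no group exempt. Theorems 4 and 5 show that the worst-case cost of (1) is governed by the *isolation number* of $\mathcal G$. For fixed $\alpha<1/2$, the upper and lower bounds match up to logarithmic factors when unlabeled covariates are plentiful.

Section 2 sets up the problem and Section 3 presents the procedure. Sections 4 and 5 give the asymptotic and finite-sample theory. Section 6 discusses limitations. The proofs are in the appendices.

### 1.2 Related Work

The sharp bound on the conditional harm rate is due to Zhang et al. (2013) and Kallus (2022). Li et al. (2023), Ben-Michael et al. (2024) and Scauda et al. (2026) study policies under counterfactual harm criteria. From Jin and Egami (2026) we take the marginal guarantee, the proxy labels and selective calibration. Their optimal welfare is the case $\mathcal G=\{\mathcal X\}$ of Theorem 2.

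In conformal prediction, coverage conditional on a continuous covariate is attainable only in trivial ways (Vovk, 2012; Lei and Wasserman, 2014). The closest earlier work is Barber et al. (2021), who require coverage on every set of probability at least $\delta$ in a given class. They prove a positive result when the VC dimension is small and a negative one when the class shatters almost every sample. For harm control, Theorem 2 gives the exact limit at both extremes and for every class between them, including at $\delta=0$. Its converse uses their device of treating a large sample as the population.

Gibbs et al. (2025) obtain exact coverage over a finite-dimensional space of covariate shifts by imputing the test label in a symmetric convex program. Theorem 1 rests on the same principle. The isolation number never exceeds the dimension of the span of the group indicators, and it is finite in Example 1, where that dimension is infinite. Jung et al. (2023) and Areces et al. (2024) study approximate group-conditional coverage. Aldirawi and Guo (2026) study exact groupwise risk control, including overlapping groups.

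Our latent groups adapt Talagrand's (1987) description of classes that fail the uniform law of large numbers. The isolation number is the star number of Hanneke and Yang (2015) centered at the empty set; see also Hanneke (2024). We also borrow entropy balancing (Hainmueller, 2012), Poisson rounding (Dughmi et al., 2011), offset symmetrization (Liang et al., 2015) and Russo's (1981) differentiation formula.

## 2 Problem Setup and Conceptual Framework

### 2.1 Problem Setup

Units $(X,Y(1),Y(0))$ are i.i.d. from an unknown law $P$. The covariate lies in a standard Borel space $\mathcal X$, and the potential outcomes are binary. We observe $n$ labeled units $(X_i,T_i,Y_i)$, where $T_i$ is an independent fair coin and $Y_i=Y_i(T_i)$. We may also observe the covariates of $N\ge0$ further units.

Write $H=\mathbf 1\{Y(1)<Y(0)\}$ for the harm indicator, and set

$$
\mu_j(x)=\mathbb E[Y(j)\mid X=x],\qquad \tau=\mu_1-\mu_0,\qquad \gamma=\min\{1-\mu_1,\mu_0\}.
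$$

We always have $\mathbb P(H=1\mid X)\le\gamma(X)$. Equality holds under the law $P^*$ that couples the two potential outcomes antitonically given $X$, and $P^*$ generates the same observed data as $P$. We write $\mathbb E^*$ for expectation under $P^*$, and $P(G)$ for $\mathbb P(X\in G)$.

A *policy* is a measurable function $\pi:\mathcal X\to[0,1]$ giving the probability of treatment. Its welfare gain over treating no one is $W(\pi)=\mathbb E[\pi(X)\tau(X)]$. A *learner* maps the data and external randomness measurably to a policy $\hat\pi$. Its *mean policy* is $\bar\pi_P(x)=\mathbb E_P[\hat\pi(x)]$. The welfare and harm rates of a learner on an independent test unit are those of its mean policy.

### 2.2 Subgroup Safety

Fix $\alpha\in(0,1)$, $\delta\in[0,1)$, and a countable class $\mathcal G$ of measurable sets with $\mathcal X\in\mathcal G$.

**Definition 1.** A learner is *$(\mathcal G,\delta)$-safe* if, for every $P$ and every $G\in\mathcal G$ with $P(G)\ge\delta$,

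$$
\mathbb E_P\big[\mathbf 1_G(X)\{\bar\pi_P(X)H-\alpha\}\big]\le0 .
$$

For $\delta=0$ this is (1). In that case the inequalities pass to pointwise limits of groups, so rational parameters suffice in Examples 1–3. They also pass to nonnegative mixtures. Safety therefore holds under every covariate shift whose density ratio is a mixture of group indicators.

An oracle that knew the law of the observed data would attain

$$
W^{\rm or}_\delta(P)=\sup\big\{W(\pi):\ \mathbb E[\mathbf 1_G(\pi\gamma-\alpha)]\le0\ \text{ for all } G\in\mathcal G \text{ with } P(G)\ge\delta\big\}. \tag{2}
$$

For the marginal guarantee, Jin and Egami reach this value when their outcome models are consistent and their oracle score has no atoms. For a general class it may be out of reach.

## 3 Conformal Policy Learning with Overlapping Subgroups

### 3.1 Warm-up: Selective Calibration

Let $c:\mathcal X\to\{0,1\}$ be an *arm rule*. Following Jin and Egami, retain the labeled units with $T_i=c(X_i)$ and give each the flag $R_i=\mathbf 1\{Y_i\ne T_i\}$. A harmed unit is flagged in either arm.

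Each unit is retained with probability $1/2$ whatever its covariate. Given their number, the retained pairs $(X_i,R_i)$ are therefore i.i.d., with $X_i\sim P_X$ and

$$
\mathbb P(R_i=1\mid X_i=x)=q(x):=c(x)\{1-\mu_1(x)\}+\{1-c(x)\}\mu_0(x)\ \ge\ \gamma(x).
$$

The rule $c^*=\mathbf 1\{1-\mu_1\le\mu_0\}$ gives $q=\gamma$.

Validity alone is easy to obtain: run CPL in every group, and treat a unit only if all of its groups approve. The difficulty is to preserve welfare, since any one of infinitely many groups can then block treatment. We instead allocate the reductions in treatment jointly.

### 3.2 Proposed Method

Let $\varphi(u)=u\log u-u+1$ on $[0,1]$, with $\varphi(0)=1$.

**Algorithm 1 (Subgroup CPL).** The inputs are a proposed policy $\pi$, an arm rule $c$, and $\kappa,t\in(0,1]$.

1. Number the retained units $1,\dots,m-1$. Add the test unit as unit $m$, with $R_m=1$.
2. Draw $\zeta\sim\mathrm{Unif}[0,\kappa]$ and then i.i.d. $\xi_1,\dots,\xi_m\sim\mathrm{Bernoulli}(\zeta)$. Set $L_i=\max\{R_i,(1+t)\xi_i\}$ and $a_i=\pi(X_i)L_i$.
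3. Let $\nu$ be the empirical law of $X_1,\dots,X_m$ together with the $N$ unlabeled covariates. Solve
$$
F(a)=\min_{u\in[0,1]^m}\Big\{\frac1m\sum_{i=1}^m a_i\varphi(u_i):\ \frac1m\sum_{i:X_i\in G}a_iu_i\le\alpha\nu(G)\ \text{ for all }G\in\mathcal G\Big\}, \tag{3}
$$
taking $u_i=1$ whenever $a_i=0$.
4. Treat the test unit with probability $\hat\pi(X_m)=\pi(X_m)u_m$.

The program has finitely many distinct constraints and is feasible at $u=0$. Its solution is unique by strict convexity. The artificial flags $\xi_i$ are not needed for validity. They let us control the loss of treatment in regions where real flags are rare.

**Theorem 1.** *For every countable $\mathcal G$, all $n,N\ge0$, and all inputs chosen independently of the data used by the algorithm, Algorithm 1 is $(\mathcal G,0)$-safe.*

The decision matters for harm only when the test unit would be flagged. In that case the imputed flag is correct, and exchangeability turns each constraint of (3) into a population inequality. The proof is in Appendix A.1.

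## 4 Optimality for Arbitrary Classes of Subgroups

### 4.1 Latent Groups and Exposed Individuals

A learner cannot distinguish $P$ from a much larger finite population drawn from it. In that finite population, a rich class may contain groups that happen to select the harmed. The following definition records how much freedom the class has to do so.

**Definition 2.** A pair of measurable sets $A\subseteq B$ is *shattered* if the following holds for every $k$ and $P_X^k$-almost every $(x_1,\dots,x_k)$. Each $e\in\{0,1\}^k$ with $\mathbf 1_A(x_i)\le e_i\le\mathbf 1_B(x_i)$ for all $i$ equals $(\mathbf 1_G(x_i))_{i\le k}$ for some $G\in\mathcal G$.

A *latent group* is a measurable $g:\mathcal X\times\{0,1\}\to[0,1]$ such that $\mathbf 1_A(x)\le g(x,h)\le\mathbf 1_B(x)$ for some shattered pair.

A latent group contains everyone in $A$ and no one outside $B$. On $B\setminus A$, membership may depend on whether the person would be harmed. Every $G\in\mathcal G$ is a latent group, with $A=B=G$.

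**Definition 3.** A point $x$ is *exposed* if, for every $k$, almost surely some $G\in\mathcal G$ contains $x$ and none of $k$ independent draws from $P_X$.

Shattered pairs and exposed points depend only on $\mathcal G$ and $P_X$.

### 4.2 The Optimal Welfare

Let $\Pi_\delta(P)$ be the set of policies that satisfy

$$
\mathbb E^*\big[g(X,H)\{\pi(X)H-\alpha\}\big]\le0\quad\text{for every latent group with }\mathbb E^*[g]\ge\delta, \tag{4}
$$

and, if $\delta=0$, also

$$
\pi(x)\le\alpha\quad\text{for almost every exposed }x. \tag{5}
$$

Define $W^*_\delta(P)=\sup\{W(\pi):\pi\in\Pi_\delta(P)\}$. For $\delta=0$, maximizing over $g$ shows that (4) is equivalent to

$$
\mathbb E[\mathbf 1_A(\pi\gamma-\alpha)]+\mathbb E[\mathbf 1_{B\setminus A}\,\gamma\,(\pi-\alpha)_+]\le0\quad\text{for every shattered pair}. \tag{6}
$$

**Theorem 2.** *Fix a countable class $\mathcal G$, $\alpha\in(0,1)$ and $\delta\in[0,1)$.*

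*(i) Every $(\mathcal G,\delta)$-safe learner, with any $n$ and $N$, has $\bar\pi_P\in\Pi_\delta(P)$ for every $P$. In particular, its welfare gain is at most $W^*_\delta(P)$.*

*(ii) There is a sequence of learners, using no unlabeled data and $(\mathcal G,\delta)$-safe at every $n$, whose welfare gain converges to $W_\delta^*(P)$ for every $P$.*

The learner in (ii) selects a proposal on one part of the data and calibrates it on another. For $\delta=0$ the calibration is Algorithm 1, and for $\delta>0$ a simple test suffices. The proof is in Appendices A.2 and A.3. Its central step, Lemma B.3, shows that any sequence of groups chosen after seeing the data has a latent group as a limit point.

### 4.3 When Is the Oracle Attainable?

Define the *depth* of a point by $D(x)=\inf\{P(G):x\in G\in\mathcal G\}$.

**Corollary 3.** *Suppose $\mathcal G$ is Glivenko–Cantelli under $P_X$, as every VC class is. Then $\Pi_0(P)$ consists of the policies that are feasible in (2) with $\delta=0$ and satisfy $\pi\le\alpha$ almost everywhere on $\{D=0\}$.*

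For half-spaces, $D$ is at least the Tukey depth, which is positive in the interior of the convex hull of the support. Thus $W_0^*=W_0^{\rm or}$ whenever $X$ has a density.

For intervals or boxes and atomless $P_X$, the depth is zero everywhere, and

$$
W_0^*(P)=\alpha\,\mathbb E[\tau_+],\qquad W_0^{\rm or}(P)=\mathbb E\big[\tau_+\min\{1,\alpha/\gamma\}\big].
$$

Latent groups can matter even when no one is exposed. Let $P_X$ be atomless and $P(A)=1/2$. Let $\mathcal G$ consist of the sets $A\cup S$, with $S$ ranging over a countable generating algebra. No point is exposed, but $(A,\mathcal X)$ is shattered. If $\gamma\equiv\alpha$, the oracle may treat everyone. A safe learner may not, because the latent group formed by $A$ and the harmed people outside $A$ would have harm rate $2\alpha/(1+\alpha)$.

## 5 The Price of Subgroup Safety in Finite Samples

Throughout this section $\delta=0$.

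**Definition 4.** A finite set $S\subseteq\mathcal X$ is *isolated* if for each $x\in S$ some $G\in\mathcal G$ has $G\cap S=\{x\}$. The *isolation number* $s$ is the supremum of the sizes of isolated sets.

A nested family has $s=1$, and a partition into $k$ cells has $s=k$. Example 1 on $\mathbb R^d$ has $s=2d$. Indeed, an isolated point must be the unique maximum or minimum in some coordinate, and the $2d$ signed unit vectors form an isolated set. Examples 2 and 3 have $s=\infty$.

### 5.1 Cost of Calibration

For $s\le n$, put

$$
\varepsilon_{n,N}^2=\frac sn\log^3\frac{en}s+\frac{s^2}{n+N}\log^2\frac{e(n+N)}s .
$$

Below, $C$ denotes a universal constant that may change from line to line.

**Theorem 4.** *Let $s\le n$, and run Algorithm 1 with $t=1$ and fixed $\pi,c,\kappa$. Let $\rho:\mathcal X\to[0,1]$ be any measurable function with $\mathbb E[\mathbf 1_G\{(1-\rho)\pi q-\alpha\}]\le0$ for all $G\in\mathcal G$. Then*

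$$
\mathbb E\,|\pi(X)-\hat\pi(X)|\le C\Big(\frac{\kappa}{\alpha^2}+\frac{\varepsilon_{n,N}^2+\mathbb E[\rho^2]}{\kappa}\Big).
$$

The function $\rho$ measures how far the proposal is from meeting the population constraints. If it meets them, we may take $\rho=0$ and $\kappa=\min\{1,\alpha\varepsilon_{n,N}\}$. Calibration then changes a fraction at most $C\varepsilon_{n,N}/\alpha$ of the decisions.

The proof is in Appendix A.5. The dual of (3) ranges over nonnegative combinations $w$ of group indicators, a cone that may have infinite dimension. However, $1-e^{-w}$ is the average indicator of a random union of groups, and the class of unions has VC dimension $s$.

### 5.2 Sharpness

To separate the cost of the guarantee from the cost of finding a good policy, define

$$
\mathrm{Price}_{n,N}(\mathcal G)=\sup_P\Big\{W_0^{\rm or}(P)-\sup_{(\mathcal G,0)\text{-safe learners}}W(\bar\pi_P)\Big\}.
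$$

The learner may be tailored to $P$, but it must remain safe under all other laws. A lower bound on the price therefore applies even to an analyst who has guessed the population correctly.

**Theorem 5.** *Let $\alpha\in(0,1/2)$. There is $c_\alpha>0$ such that, for every countable $\mathcal G$, $n\ge1$ and $N\ge0$, with $k=\min\{s,n\}$,*

$$
\mathrm{Price}_{n,N}(\mathcal G)\ge c_\alpha\sqrt{\frac{k}{n\log(en/k)}} .
$$

*If $s\le n$, then $\mathrm{Price}_{n,N}(\mathcal G)\le C\varepsilon_{n,N}/\alpha$. Consequently, with or without unlabeled data, the price tends to zero as $n\to\infty$ if and only if $s<\infty$.*

The proof is in Appendix A.6. When $s\le n$ and $N\ge ns$, both bounds equal $\sqrt{s/n}$ up to powers of $\log(en)$. When $N\ge n^3$, only powers of $\log(en/s)$ remain. With ample unlabeled data, the number of experimental units needed to bring the price below a fixed small level is thus of exact order $s$.

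## 6 Discussion

These results describe how far a distribution-free harm guarantee can be moved from the population toward the individual. Asymptotically, the only obstacles are latent groups and exposed individuals. When no group is exempt, the worst-case cost is governed by the isolation number.

Several questions remain. Theorem 5 leaves a logarithmic gap, and it does not determine the dependence on $s$ when unlabeled data are scarce. The learner in Theorem 2(ii) searches a growing list of proposals and is not meant to be efficient. In applications one would give a fitted policy to Algorithm 1, whose empirical performance we have not studied. Our results do not cover continuous outcomes or unknown propensity scores.

## Appendix A. Technical Proofs

Throughout, $P_m$ is the empirical law of $m$ units, and $\mathcal A$ is a countable algebra generating the $\sigma$-field of $\mathcal X$. Norms are taken under $P_X$. The lemmas in Appendix B do not rely on this appendix.

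### A.1 Proof of Theorem 1

Condition on $m$ and the inputs. Given $X_m$, draw $R_m^\circ\sim\mathrm{Bernoulli}(q(X_m))$ independently of everything else. Let $(a^\circ,u^\circ)$ be the result of running the algorithm with $R_m^\circ$ in place of $1$ and with the same $\xi$.

When $R_m^\circ=1$, the two runs coincide and $L_m\ge1$. Hence $R_m^\circ\hat\pi(X_m)\le a_m^\circ u_m^\circ$.

In the modified run, the $m$ triples consisting of covariate, flag and artificial flag are exchangeable and independent of the unlabeled data. The measure $\nu$ is symmetric in them. By uniqueness, permuting them permutes the solution. Since $\mathbb P(H=1\mid X)\le q(X)$,

$$
\mathbb E[\mathbf 1_G(X_m)\hat\pi(X_m)H_m]
\le\mathbb E[\mathbf 1_G(X_m)a_m^\circ u_m^\circ]
=\mathbb E\Big[\frac1m\sum_{i:X_i\in G}a_i^\circ u_i^\circ\Big]
\le\alpha\,\mathbb E[\nu(G)]=\alpha P(G).\qquad\blacksquare
$$

### A.2 Proof of Theorem 2(i)

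Let $\ell=n+N$. Draw complete units $Z_1,\dots,Z_m$ from $P^*$, with $m>\ell+1$, and let $Q_m$ be their empirical law. The learner must be safe under every realization of $Q_m$.

The quantity $\bar\pi_{Q_m}(x)$ averages a $[0,1]$-valued kernel over all $\ell$-tuples of the $Z_i$. Tuples that repeat an index or use index $1$ form a fraction at most $\ell^2/m$. The average over the other tuples is a U-statistic with mean $\bar\pi_P(x)$ and variance at most $\ell/(m-1)$. Thus, for every $x$ and every fixed value of $Z_1$,

$$
\mathbb E\big|\bar\pi_{Q_m}(x)-\bar\pi_P(x)\big|\le\frac{\ell^2}m+\sqrt{\frac{\ell}{m-1}} . \tag{7}
$$

Let $g$ be a latent group with $\mathbb E^*[g]\ge\delta$. Given the units, draw $e_i\sim\mathrm{Bernoulli}(g(X_i,H_i))$ independently. Almost surely some $G\in\mathcal G$ has $\mathbf 1_G(X_i)=e_i$ for all $i$. The $e_i$ are marginally i.i.d. with mean at least $\delta$, so the probability that $m^{-1}\sum_ie_i\ge\delta$ stays bounded away from zero. On this event, safety under $Q_m$ gives

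$$
\frac1m\sum_{i=1}^m e_i\{\bar\pi_{Q_m}(X_i)H_i-\alpha\}\le0 .
$$

By (7) and the law of large numbers, the left side converges in probability to the constant $\mathbb E^*[g(\bar\pi_PH-\alpha)]$. This proves (4).

Now let $\delta=0$ and let $x$ be exposed. Fix $Z_1$ to be a harmed unit with covariate $x$. Almost surely some group contains this unit and no other, so safety gives $\bar\pi_{Q_m}(x)\le\alpha$. Letting $m\to\infty$ in (7) proves (5). ∎

### A.3 Proof of Theorem 2(ii)

**Step 1: Selection.** It suffices to find countably many candidate procedures, each safe at every sample size, with the following property. For every $P$, $\pi^*\in\Pi_\delta(P)$ and $\epsilon>0$, some candidate has welfare gain at least $W(\pi^*)-\epsilon$ at all large sample sizes.

To see this, let $k=\lfloor\sqrt n\rfloor-1$, and treat no one if $k<1$. Form $k+1$ disjoint blocks of $k+1$ units. On each of the first $k$ blocks, run each of the first $k$ candidates with $k$ labeled units. Score it on the remaining unit by $2(2T-1)Y\hat\pi(X)$. This score lies in $[-2,2]$ and is unbiased for the candidate's welfare gain. Run the candidate with the best average score on $k$ units of the last block.

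The selection is independent of the last block. The mean policy is therefore a mixture of the candidates' mean policies, and the learner is safe. By Hoeffding's inequality, its welfare is within $O(\sqrt{\log(2k)/k})$ of the best of the first $k$ candidates. Together with part (i), this gives convergence to $W_\delta^*(P)$.

Our candidates use rational-valued $\mathcal A$-simple policies $\pi$ and arm rules $c$ that are indicators of sets in $\mathcal A$. Under any $P$, these approximate every policy and arm rule in $L_1$. Moreover $\|q-\gamma\|_1\le\|c-c^*\|_1$. We couple each flag $R$ with a variable $H\mid X\sim\mathrm{Bernoulli}(\gamma(X))$ so that $\mathbb P(R\ne H)=\|q-\gamma\|_1$.

**Step 2: Candidates for $\delta>0$.** In this step, let $m$ be the number of retained units, and put $\eta_m=\sqrt{\log(2/\alpha)/(2m)}$. The candidate accepts if $m\ge1$ and

$$
P_m[\mathbf 1_G(\pi R-\alpha)]\le-\eta_m\quad\text{for every }G\text{ with }P_m(G)\ge\delta-\eta_m .
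$$

It outputs $\pi$ if it accepts, and treats no one otherwise.

To check safety, fix $G$ with $P(G)\ge\delta$. If $\mathbb E[\mathbf 1_G(\pi q-\alpha)]\le0$, both outputs protect $G$. Otherwise, acceptance requires one of two empirical means to fall $\eta_m$ below its expectation. Each variable has range of length at most one, so by Hoeffding's inequality acceptance has probability at most $\alpha$. The harm rate in $G$ is again at most $\alpha$.

Given $\pi^*\in\Pi_\delta(P)$ and $\eta\in(0,1)$, choose a candidate with

$$
\|\pi-(1-\eta)\pi^*\|_1+\|q-\gamma\|_1<\eta\alpha\delta .
$$

Apply Lemma B.3 with marks $(H,R)$. On its almost sure event, rejection for infinitely many $m$ would produce a function $g$, bounded by a shattered pair, with $\mathbb E[g]\ge\delta$ and $\mathbb E[g(\pi R-\alpha)]\ge0$. But $\mathbb E[g\mid X,H]$ is a latent group, so (4) gives

$$
\mathbb E[g(\pi R-\alpha)]<(1-\eta)\mathbb E[g(\pi^*H-\alpha)]-\eta\alpha\mathbb E[g]+\eta\alpha\delta\le0 .
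$$

The candidate therefore accepts with probability tending to one. Its limiting welfare gain is at least $W(\pi^*)-2\eta$.

**Step 3: A feasibility criterion for $\delta=0$.** The candidates are now Algorithm 1 with $N=0$ and rational $\kappa,t$. Thus $\nu(G)=P_m(G)$.

Let $\beta_k(x)$ be the probability that every group containing $x$ meets $k$ independent draws from $P_X$. Set $d(x)=\sup_k\beta_k(x)/k$. Then $d(x)=0$ exactly when $x$ is exposed. We need two facts.

First, for every shattered pair,

$$
d\le P(A)\quad\text{almost everywhere on }B. \tag{8}
$$

Indeed, if $x\in B$ and none of the $k$ draws lies in $A$, Definition 2 permits the pattern that contains $x$ alone. Hence $\beta_k(x)\le kP(A)$ for almost every $x\in B$.

Second, let $\hat d_i=\min\{P_m(G):X_i\in G\}$. For every $p'>0$,

$$
\limsup_{m\to\infty}\mathbb P\big(d(X_1)>0,\ \hat d_1<p'\big)\le\mathbb P(0<d(X)\le p'). \tag{9}
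$$

To prove this, condition on $X_1=x$ with $\beta_k(x)/k>p'$, and divide the other draws into blocks of size $k$. A limiting fraction $\beta_k(x)$ of the blocks meet every group containing $x$. Thus $\hat d_1\ge p'$ eventually, and dominated convergence gives (9).

*Claim.* Let $z\in[0,2]$ be a measurable function of $X$ and a finite-valued mark. Suppose that $z\le\alpha$ almost surely on $\{d=0\}$. Suppose also that $\mathbb E[g(z-\alpha)]\le0$ for every function $g$ of $X$ and the mark that is bounded by a shattered pair. Then $\mathbb E F(z_1,\dots,z_m)\to0$ for i.i.d. units.

By Lemma B.3, $\Delta_m=(\sup_GP_m[\mathbf 1_G(z-\alpha)])_+$ tends to zero almost surely. Fix $p'>0$ and put $\theta_m=\min\{1,\Delta_m/(\alpha p')\}$. Set $u_i=0$ if $d(X_i)>0$ and $\hat d_i<p'$, and $u_i=1-\theta_m$ otherwise.

This vector is feasible. If $\theta_m=1$, it is zero. Otherwise, a group with $P_m(G)\ge p'$ has load at most $(1-\theta_m)(1+\theta_m)\alpha P_m(G)$. In a smaller group, every member is exposed or has $u_i=0$, so every member has $z_iu_i\le\alpha$.

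Since $\varphi(u)\le(1-u)^2$, (9) gives $\limsup_m\mathbb EF(z)\le2\,\mathbb P(0<d\le p')$. Letting $p'\downarrow0$ proves the claim.

**Step 4: Welfare for $\delta=0$.** Fix $\pi^*\in\Pi_0(P)$ and $t,p\in(0,1]$. Take $\kappa$ small enough that $\theta=4\kappa/(\alpha p)\le1$. With an independent $\xi\sim\mathrm{Bernoulli}(\kappa)$, put

$$
a^*=\pi^*(X)\max\{H,(1+t)\xi\},\qquad
z=\begin{cases}\min\{a^*,\alpha\}&\text{if }\xi=1\text{ and }d(X)\le p,\\ a^*&\text{otherwise.}\end{cases}
$$

By (5), $z\le\alpha$ almost surely on $\{d=0\}$. Moreover,

$$
z\le\pi^*H+2\xi,\qquad (z-\alpha)_+\le(\pi^*H-\alpha)_++2\xi\mathbf 1\{d>p\}.
$$

If $\mathbf 1_A\le g\le\mathbf 1_B$ for a shattered pair, then (6) and (8) give

$$
\mathbb E[g(z-\alpha)]\le2\kappa P(A)+2\kappa\mathbf 1\{P(A)>p\}\le\theta\alpha\,\mathbb E[g].
$$

It follows that $\mathbb E[g\{(1-\theta)z-\alpha\}]\le0$, so the claim applies to $(1-\theta)z$.

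The relative reduction $1-z/a^*$, taken to be zero when $a^*=0$, vanishes unless $\xi=1$ and $d\le p$. It is at most $t$ when $d=0$. Lemma B.1(c) therefore yields

$$
\limsup_m\mathbb EF(a^*)\le8\{\theta^2+\kappa t^2+\kappa\,\mathbb P(0<d\le p)\}.
$$

By Lemma B.1(a), replacing $(\pi^*,H)$ by a candidate's $(\pi,R)$ changes $\mathbb EF$ by at most $2\|\pi-\pi^*\|_1+\|q-\gamma\|_1$. Since $m\to\infty$ in probability, Lemma B.2 gives

$$
\limsup_n\mathbb E[\pi-\hat\pi]\le\kappa+8t+\frac{8\,\mathbb P(0<d\le p)}{t}+\frac{128\kappa}{\alpha^2p^2t}+\frac{2\|\pi-\pi^*\|_1+\|q-\gamma\|_1}{\kappa t}.
$$

Choose $t$, then $p$, then $\kappa$, and finally $(\pi,c)$. This makes both the right side and $\|\pi-\pi^*\|_1$ arbitrarily small. As $|\tau|\le1$, the candidates have the property required in Step 1. ∎

### A.4 Proof of Corollary 3

Groups are latent groups, so (4) implies the oracle constraints.

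For the converse, put $f=\pi H-\alpha$ under $P^*$. By symmetrization and contraction, the class $\{\mathbf 1_Gf\}$ is also Glivenko–Cantelli. Given a latent group $g$, draw $e_i$ as in Appendix A.2. Almost surely,

$$
\frac1m\sum_ie_if(X_i,H_i)\le\sup_GP_m[\mathbf 1_Gf].
$$

Taking limits gives $\mathbb E^*[gf]\le\sup_G\mathbb E^*[\mathbf 1_Gf]$. Thus the oracle constraints imply (4).

If $D(x)=0$, a group containing $x$ can be chosen to miss $k$ draws with probability arbitrarily close to one, so $x$ is exposed. If $x$ is exposed, then $\inf_{G\ni x}P_m(G)=0$ almost surely for every $m$. Uniform convergence then gives $D(x)=0$. ∎

### A.5 Proof of Theorem 4

The result is trivial if $n<4s$. Also, $\mathbb P(m<n/4)\le e^{-n/8}\le C\varepsilon_{n,N}^2$. We may therefore condition on $m$ with $\max\{s,n/4\}\le m\le2n$. Write $M=m+N$.

*Few points are shallow.* Let $p\in(0,1]$ and $k=\lfloor1/p\rfloor$. Among $k$ independent draws, at most $s$ lie in a group containing no other draw. Each draw does so with probability at least

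$$
\mathbb P(D<p)(1-p)^{k-1}\ge\mathbb P(D<p)/e .
$$

Since $k\ge1/(2p)$, we obtain $\mathbb P(D<p)\le2esp$. For $\eta\ge s/M$, it follows that

$$
\mathbb E\min\{1,\eta/D\}\le\int_0^1\min\{1,2es\eta/y\}\,dy\le2es\eta\log(eM/s). \tag{10}
$$

*The empirical budget is large enough.* We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). If $\mathcal G$ has at most $K$ traces on any $2M$ points, then with probability at least $1-\beta$,

$$
P(G)-\nu(G)\le2\sqrt{P(G)\log(4K/\beta)/M}\quad\text{for all }G\in\mathcal G .
$$

The VC dimension of $\mathcal G$ is at most $s$, so Sauer's lemma allows $K=(2eM/s)^s$. Take $\beta=s/M$ and $\eta=Cs\log(eM/s)/M$. Outside an event of probability $s/M$,

$$
\nu(G)\ge P(G)\big(1-\sqrt{\eta/P(G)}\big)_+\quad\text{for all }G, \tag{11}
$$

where the right side is read as zero when $P(G)=0$.

*Bounding the program.* Let $a=\pi(X)\max\{R,2\xi\}$ with $\xi\sim\mathrm{Bernoulli}(\kappa)$. Define $b=\{1-r(X)\}a$, where

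$$
1-r=(1-\rho)\,\frac{\alpha}{\alpha+2\kappa}\,\big(1-\sqrt{\eta/D}\big)_+ .
$$

The assumption on $\rho$ gives $\mathbb E[(1-\rho)a\mathbf 1_G]\le(\alpha+2\kappa)P(G)$. Since $D\le P(G)$ on $G$, (11) implies $\mathbb E[b\mathbf 1_G]\le\alpha\nu(G)$ for all $G$. On that event, Lemma B.1(a) gives

$$
F(b)\le\sup_w\{P_m[b\psi(w)]-\mathbb E[bw]\}.
$$

The supremum is always nonnegative, and $F(b)\le2$ always. Lemma B.4 thus yields

$$
\mathbb EF(b)\le\frac{Cs\log^3(em/s)}m+\frac{2s}M .
$$

Finally, $r\le\rho+2\kappa/\alpha+\min\{1,\sqrt{\eta/D}\}$. By Lemma B.1(c) and (10),

$$
\mathbb EF(a)\le C\{\mathbb E[\rho^2]+\kappa^2/\alpha^2+\varepsilon_{n,N}^2\}.
$$

Lemma B.2 with $t=1$ completes the proof. ∎

### A.6 Proof of Theorem 5

For the upper bound, take any policy feasible in (2). Apply Theorems 1 and 4 with $c=c^*$, $\rho=0$ and $\kappa=\alpha\varepsilon_{n,N}$. The bound is trivial if this $\kappa$ exceeds one.

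For the lower bound, let $P_X$ be uniform on an isolated set $\{x_1,\dots,x_k\}$. Set $\mu_0\equiv\alpha$ and $\mu_1\equiv1/2$. Then $\gamma\equiv\alpha$, and the oracle treats everyone. Put

$$
\Lambda=\log(en/k),\qquad c_0=\min\{\alpha/2,\ 1/2-\alpha\},\qquad \Delta=c_0\sqrt{k/(n\Lambda)} .
$$

Note that $1\le\Lambda\le n/k$.

Let $P_j$ raise $\mu_0(x_j)$ to $\alpha+\Delta\le1/2$, with the antitone coupling. Write $f=1-\hat\pi(x_j)$. Safety in the group that isolates $x_j$ gives

$$
\mathbb E_{P_j}f\ge\frac{\Delta}{\alpha+\Delta}\ge\Delta .
$$

Let $\mathcal L$ be the likelihood ratio of the data under $P_j$ relative to $P$. Only control units at $x_j$ contribute. Each contributes a factor $1+U$, with $\mathbb E_PU=0$ and $|U|\le\Delta/\alpha$.

Take $p=1+\Lambda$. Then $p\Delta/\alpha\le\sqrt{k\Lambda/n}\le1$, so $(1+U)^p\le e^{pU}\le1+pU+p^2U^2$. Hence

$$
\mathbb E_P\mathcal L^p\le\exp\Big(\frac{np^2\Delta^2}{2k\alpha^2}\Big)\le e^{\Lambda/2}.
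$$

Since $0\le f\le1$, Hölder's inequality gives $\mathbb E_{P_j}f\le(\mathbb E_Pf)^{1-1/p}(\mathbb E_P\mathcal L^p)^{1/p}$. Using $\Delta\ge c_0k/n$, we obtain

$$
\mathbb E_Pf\ge e^{-1/2}\Delta^{1+1/\Lambda}\ge c_0e^{-3/2}\Delta .
$$

This holds for every $j$. The welfare loss is therefore at least $(1/2-\alpha)c_0e^{-3/2}\Delta$. ∎

## Appendix B. Auxiliary Lemmas

Write $\psi(y)=1-e^{-y}$. Suprema over $w$ range over finite nonnegative combinations of indicators of groups.

**Lemma B.1.** *Fix the covariates and $\nu$, and let $u$ solve (3) for $a\in[0,\infty)^m$.*

*(a) We have*
$$
F(a)=\sup_w\Big\{\frac1m\sum_ia_i\psi(w(X_i))-\alpha\int w\,d\nu\Big\}.
$$
*In particular, $F$ is convex and nondecreasing, and $|F(a)-F(a')|\le m^{-1}\sum_i|a_i-a_i'|$.*

*(b) Multiplying $a_i$ by $1+t$ increases $F$ by at least $ta_i(1-u_i)/m$.*

*(c) For $r\in[0,1]^m$, with the product taken coordinatewise,*
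$$
F(a)\le\frac2m\sum_ia_ir_i^2+4F((1-r)a).
$$

*Proof.* (a) Attach nonnegative multipliers to the finitely many distinct constraints. The Lagrangian is continuous and convex in $u$ on a compact cube, and linear in the multipliers. The minimax theorem therefore applies. It remains to note that $\min_{v\in[0,1]}\{\varphi(v)+vy\}=\psi(y)$ for $y\ge0$.

(b) By monotonicity, we may assume $a_i>0$ and $u_i<1$. Let $h(\lambda)$ be the value of the program when $a_i$ is multiplied by $\lambda$. For $u_i<\lambda<1$, replacing $u_i$ by $u_i/\lambda$ keeps the solution feasible. Thus

$$
h(\lambda)\le h(1)+\frac{a_i}m(\lambda-1-u_i\log\lambda).
$$

The left derivative of $h$ at $1$ is therefore at least $a_i(1-u_i)/m$. Convexity gives the claim.

(c) We have $(1-v)^2/2\le\varphi(v)\le(1-v)^2$ on $[0,1]$. If $u'$ solves the program for $(1-r)a$, then $(1-r)u'$ is feasible for $a$, and

$$
\varphi((1-r_i)u_i')\le\{r_i+(1-r_i)(1-u_i')\}^2\le2r_i^2+4(1-r_i)\varphi(u_i').\qquad\blacksquare
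$$

**Lemma B.2.** *Condition on $m$. Let $\bar F(\zeta)$ be the expectation of (3) when all $m$ pairs $(X_i,R_i)$ are i.i.d. with the law of a retained unit and the $\xi_i$ are independent Bernoulli$(\zeta)$. Then Algorithm 1 satisfies*

$$
\mathbb E[\pi(X_m)-\hat\pi(X_m)]\le\kappa+\frac{\bar F(\kappa)}{\kappa t}.
$$

*Proof.* Differentiate the polynomial $\bar F$, and use symmetry and Lemma B.1:

$$
\begin{aligned}
\bar F'(\zeta)&=m\,\mathbb E\big[F|_{L_m=1+t}-F|_{L_m=R_m}\big]\\
&\ge m\,\mathbb E\big[F|_{L_m=1+t}-F|_{L_m=1}\big]
\ge t\,\mathbb E\big[\pi(X_m)(1-u_m)|_{L_m=1}\big].
\end{aligned}
$$

The last expectation is the algorithm's expected loss given $\zeta$ and $\xi_m=0$. The event $\xi_m=1$ has probability at most $\kappa$. Averaging over $\zeta\in[0,\kappa]$ and using $\bar F(0)\ge0$ proves the lemma. ∎

**Lemma B.3.** *Let $(X_i,\omega_i)$ be i.i.d., with $X_i\sim P_X$ and marks $\omega_i$ in a finite set. Fix finitely many bounded measurable functions $f(x,\omega)$. Almost surely, the following holds for all sequences $m_j\to\infty$ and $G_j\in\mathcal G$. There are a subsequence, a shattered pair $(A,B)$, and a measurable $g$ with $\mathbf 1_A(x)\le g(x,\omega)\le\mathbf 1_B(x)$, such that*

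$$
P_{m_j}[\mathbf 1_{G_j}f]\to\mathbb E[gf]\quad\text{for each of the fixed functions } f .
$$

*Proof.* Let $\mathcal F$ be the countable set of rational-valued functions that are $\mathcal A$-simple for each value of the mark. For $e\in\{0,1\}^k$, let $E_e\subseteq\mathcal X^k$ be the set of tuples on which no group has trace $e$. This set is measurable because $\mathcal G$ is countable.

The strong law for averages and for bounded V-statistics gives, almost surely, all of the following countably many limits:

- $P_mh\to\mathbb Eh$ and $P_m|f-h|\to\mathbb E|f-h|$, for $h\in\mathcal F$ and each fixed $f$;
- $P_m^k(E_e\triangle E)\to P_X^k(E_e\triangle E)$, for all $k$, all $e$, and all finite unions $E$ of rectangles with sides in $\mathcal A$.

Fix such a sample path. By diagonalization, pass to a subsequence along which $P_{m_j}[\mathbf 1_{G_j}h]$ converges for every $h\in\mathcal F$. On indicators, the limit is a finitely additive measure dominated by the law of $(X,\omega)$. It is therefore countably additive, and its extension has a density $g$ with values in $[0,1]$. Approximation in $L_1$ extends the convergence to each fixed $f$.

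Put $\bar g(x)=\mathbb E[g\mid X=x]$, $A=\{\bar g=1\}$ and $B=\{\bar g>0\}$. After changing $g$ on a null set, $\mathbf 1_A\le g\le\mathbf 1_B$.

It remains to show that $(A,B)$ is shattered. Define

$$
p_e(x_1,\dots,x_k)=\prod_{i:e_i=1}\bar g(x_i)\prod_{i:e_i=0}\{1-\bar g(x_i)\},
$$

and define $p_{e,j}$ in the same way with $\mathbf 1_{G_j}$ in place of $\bar g$. For every finite union $E$ of rectangles as above,

$$
\int_Ep_{e,j}\,dP_{m_j}^k\to\int_Ep_e\,dP_X^k .
$$

Since $p_{e,j}$ vanishes on $E_e$, this limit is at most $P_X^k(E_e\triangle E)$. Hence $\int_{E_e}p_e\,dP_X^k\le2P_X^k(E_e\triangle E)$, and the right side can be made arbitrarily small.

Thus $p_e=0$ almost everywhere on $E_e$. But $p_e>0$ exactly when $\mathbf 1_A(x_i)\le e_i\le\mathbf 1_B(x_i)$ for all $i$. This is Definition 2. ∎

**Lemma B.4.** *Let $(X_i,b_i)$ be i.i.d. with $0\le b_i\le2$, and let $m\ge s$. Then*

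$$
\mathbb E\sup_w\{P_m[b\psi(w)]-\mathbb E[bw]\}\le\frac{Cs\log^3(em/s)}m .
$$

*Proof.* Let $\mathcal U$ be the class of finite unions of groups, including the empty set. Any set shattered by $\mathcal U$ is isolated, so $\mathcal U$ has VC dimension at most $s$. By Sauer's lemma, the class $\mathcal V=\{U\cap U':U,U'\in\mathcal U\}$ has at most $K=(em/s)^{2s}$ traces on $m$ points.

*Random unions.* Given $w=\sum_G\lambda_G\mathbf 1_G$, select each $G$ independently with probability $\psi(\lambda_G)$. The union of the selected groups contains $x$ with probability $\psi(w(x))$. Intersecting two independent copies shows that $\psi(w)^2$ is a convex combination of indicators of sets in $\mathcal V$.

*An offset bound.* For $\theta\in(0,1]$, we claim that

$$
\mathbb E\sup_{V\in\mathcal V}\{P_m[b\mathbf 1_V]-(1+\theta)\mathbb E[b\mathbf 1_V]\}\le\frac{9\log K}{\theta m}. \tag{12}
$$

Introduce an independent empirical law $P_m'$ and write

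$$
P_m-(1+\theta)P_m'=(1+\theta/2)(P_m-P_m')-(\theta/2)(P_m+P_m').
$$

Symmetrization with independent signs $\sigma_i$ bounds the left side of (12) by $(2/m)\,\mathbb E\sup_VS_V$, where

$$
S_V=\sum_i\{(1+\theta/2)\sigma_i-\theta/2\}\,b_i\mathbf 1_V(X_i).
$$

For $\lambda=2\theta/9$, the bounds $\cosh y\le e^{y^2/2}$ and $b_i^2\le2b_i$ give $\mathbb E_\sigma e^{\lambda S_V}\le1$. Hence $\mathbb E_\sigma\sup_VS_V\le(\log K)/\lambda$, which proves (12).

*Decomposition across scales.* Iterating the identity $\psi(y)=\frac12\psi(y)^2+\frac12\psi(2y)$ gives

$$
\psi(y)=\sum_{j=0}^{J-1}2^{-j-1}\psi(2^jy)^2+2^{-J}\psi(2^Jy).
$$

Moreover, $y=-\log\{1-\psi(y)\}$ and the concavity of $\psi$ imply

$$
y-\psi(y)\ge\tfrac12\psi(y)^2\ge\tfrac12\,4^{-j}\psi(2^jy)^2\quad\text{for every }j\ge0 .
$$

Average the last inequality over $j<J$. With $f_j=b\,\psi(2^jw)^2$ and $\theta_j=2^{-j}/J$, we obtain

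$$
P_m[b\psi(w)]-\mathbb E[bw]\le\sum_{j=0}^{J-1}2^{-j-1}\{P_mf_j-(1+\theta_j)\mathbb Ef_j\}+2^{1-J}.
$$

Each $f_j$ is a convex combination of functions $b\mathbf 1_V$. By (12), the expected supremum of the right side is at most

$$
\frac{9J^2\log K}{2m}+2^{1-J}.
$$

Taking $J=1+\lceil\log_2(m/s)\rceil$ completes the proof. ∎
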